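# Two Price Vectors Suffice for Truthful, Asymptotically Efficient Coordination of Dynamic Agents with Continuous Price Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang, Lian and Kalsi coordinate $N$ dynamic agents over $K$ periods with one common price vector, and obtain truthfulness up to an error $\epsilon$. We ask how much price discrimination it takes to reach $\epsilon=0$ when, as in their mechanism, every agent receives its optimal response to the price it pays. For every fixed horizon, two price vectors are enough. We assume a compact type space, continuous price responses, a linear procurement cost and strictly feasible capacities. For large $N$ we construct a deterministic, anonymous mechanism in which truth-telling is exactly dominant. At every profile it uses at most two price vectors, respects all capacities, and loses $o(N)$ welfare. Within this class of mechanisms, linear quadratic examples show that one price vector forces a worst-case loss of order $N$ even when $\epsilon=c/N^2$ is tolerated for a small $c>0$. They also show that a common rule based on the others' aggregate demand needs $K+1$ price vectors to avoid such a loss.

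## I. Introduction

A coordinator who shares a limited resource among self-interested agents would like truthful reports, an efficient allocation, and equal unit prices. Vickrey–Clarke–Groves mechanisms give up the last requirement. Li, Zhang, Lian and Kalsi [1] relax the first. They clear a multi-period market at a competitive price and prove, under a bound on price impact, that truth-telling is an $\epsilon$-dominant strategy. For linear quadratic agents they obtain $\epsilon=O(1/N)$. Approximate guarantees of this kind have a long history in large markets [2], [3].

Truthfulness becomes exact if each agent's price is computed from the other agents' reports [4]; see also [5]. This can produce $N$ different price vectors. One line of work reduces that number by randomization. The population can be split at random into groups that price one another [6], [7]. Alternatively, estimates can be rounded on a random grid so that they usually agree [8], [9]. The efficiency guarantees of these methods are probabilistic. The derandomization in [10] concerns revenue and uses bidder-specific prices.

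A second line of work studies deterministic rounding. Points of $\mathbb R^K$ can be rounded so that every small ball produces at most $K+1$ values, and $K+1$ is optimal [11], [12]. Combined with [4], this gives a mechanism with $K+1$ price vectors, or 25 tariffs for an hourly day-ahead market. To our knowledge, earlier tools give no smaller count that holds, together with asymptotic efficiency, at every profile.

The main contribution of this paper is to reduce the count to two, for every fixed $K$. The result covers nonlinear dynamics with continuous price responses, compact types, linear procurement cost and strictly feasible capacities (Proposition 4). It avoids the $K+1$ barrier by rounding a histogram of the population. Deleting an agent lowers just one entry of a histogram, and we construct a rounding under which all such deletions together produce at most two outputs.

The closest combinatorial results concern Sperner labelings of the simplex-lattice hypergraph. Mirzakhani and Vondrák [13] found a labeling with at most four colors on each hyperedge, and Papaz and Jojić [14] reduced this to two. Their colors are the corners of the simplex. Our colors must approximate the whole histogram, with an error independent of the population size.

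For linear quadratic agents we give explicit rates and three lower bounds. All three concern mechanisms that give each agent its price response, without rationing. First, one price vector is insufficient even with an incentive error $c/N^2$. Second, common rules based on aggregate demand do need $K+1$ vectors. Third, when the horizon is unrestricted, accurate posted prices with a bounded number of vectors require a population exponential in the number of private parameters.

Section II states the problem. Section III constructs and analyzes the mechanism. Section IV treats the linear quadratic case and proves the lower bounds.

## II. Problem Formulation

We use the model of [1], with the linear procurement cost of its Section IV. Throughout, $|\cdot|$ is the Euclidean norm, vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector.

### A. Individual Utility Maximization

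Each of $N\ge2$ agents has a private type $\theta$ in a compact metric space $\Theta$. The type specifies an initial state, dynamics $x_{k+1}=f(x_k,a_k;\theta)$, state and input constraints, and stage valuations. An input sequence $a\in\mathbb R^K$ determines the trajectory and hence a total valuation $V(a;\theta)$. We set $V=-\infty$ when a constraint is violated.

The coordinator buys the resource at wholesale prices $w\in\mathbb R^K$. Write $u(a;\theta)=V(a;\theta)-w\cdot a$, and write a price vector as $w+\lambda$. We identify the price with its surcharge $\lambda$. The agent's utility is $u(a;\theta)-\lambda\cdot a$, and its *price response* is
$$\mu(\lambda,\theta)=\arg\max_a\ \{u(a;\theta)-\lambda\cdot a\}.\tag{1}$$
The capacity constraint is $\sum_i a^i\le ND$ for a fixed $D\in\mathbb R^K$.

**Assumption 1.** The maximum in (1) is finite and uniquely attained, and $\mu$ is jointly continuous.

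**Assumption 2.** There are $s,H>0$ such that every type has a plan $a^\circ\le D-s\mathbf 1$ with $u(a^\circ;\theta)\ge u(\mu(0,\theta);\theta)-H$.

*Remark 1.* Continuity of $\mu$ in the price is also assumed in [1]. Assumption 2 holds, for example, if $D>0$, idling is feasible, and $u$ is uniformly bounded on feasible plans. We do not assume a bound on price impact.

### B. The Mechanism Design Problem

**Definition 1.** A *price-response mechanism* assigns a price $\lambda^i(r)$ to each agent $i$ at each report profile $r\in\Theta^N$. The agent receives $a^i(r)=\mu(\lambda^i(r),r^i)$ and pays $(w+\lambda^i(r))\cdot a^i(r)$. The mechanism is

- *feasible* if $\sum_i a^i(r)\le ND$ for every $r$;
- a *$J$-price mechanism* if, at every $r$, the list $\lambda^1(r),\dots,\lambda^N(r)$ has at most $J$ distinct vectors;
- *posted* if $\lambda^i$ depends only on the other reports $r^{-i}$;
- *anonymous* if permuting the reports permutes the prices accordingly.

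From now on, "mechanism" means a deterministic price-response mechanism. The mechanism of [1] has $J=1$ and is not posted.

**Definition 2.** A mechanism is *$\epsilon$-incentive compatible* if no agent can gain more than $\epsilon$ by misreporting, whatever the others report. It is *truthful* if this holds with $\epsilon=0$.

Every posted mechanism is truthful. An agent cannot change its own price, and the true report gives it the best plan at that price.

The *loss* of a feasible mechanism at a profile $r$ is
$$\operatorname{Loss}(r)=\sup_{\sum_i a^i\le ND}\ \sum_i u(a^i;r^i)-\sum_i u(a^i(r);r^i).$$
We seek the least $J$ for which feasible, truthful $J$-price mechanisms can achieve $\sup_r\operatorname{Loss}(r)=o(N)$. Unless stated otherwise, asymptotic constants may depend on the model, including $K$, but not on $N$ or $r$.

## III. The Two-Price Mechanism

For each agent, the mechanism rounds the histogram of the other reports. It then clears a market for the rounded population, keeping a small capacity reserve.

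### A. The Proposed Mechanism

Put $R=2H/s$ and $\Lambda=\{\lambda\ge0:|\lambda|_1\le R\}$. Let $M>0$ bound $|\mu|$ on $\Lambda\times\Theta$. Let $\mathcal F$ be the set of finite convex combinations of the functions $\mu(\cdot,\theta)$, and write $\|F\|_\Lambda=\max_{\lambda\in\Lambda}|F(\lambda)|$. The mean response at a profile is $F_r=\frac1N\sum_i\mu(\cdot,r^i)$.

**Definition 3 (Rounding).** For positive integers $c,d$, let $L=cd+1$ and
$$\mathcal L=\{y\in\mathbb Z^d:\ y_1\equiv y_2\equiv\dots\equiv y_d \pmod L\}.$$
Order $\mathcal L$ by decreasing coordinate sum, breaking ties lexicographically. For $n\in\mathbb Z^d$, let $Q_c(n)$ be the first $y\in\mathcal L$ with $y\le n$.

Such vectors $y\le n$ exist, and only finitely many have a sum above any given bound, so $Q_c$ is well defined. It is computed by rounding $n$ down in each of the $L$ residue classes and comparing the results. Diagonally shifted grids are a standard rounding device. What matters here is the rule for choosing among them.

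**Definition 4 (Clearing).** Fix a reserve $\gamma\in[0,s/2]$ and a regularization parameter $\rho\ge0$. For $F\in\mathcal F$, let $\pi(F)$ be the solution of
$$\lambda\ge0,\qquad g(\lambda):=D-\gamma\mathbf 1-F(\lambda)+\rho\lambda\ge0,\qquad \lambda\cdot g(\lambda)=0.\tag{2}$$

Proposition 2 gives existence and uniqueness for the parameters we use.

**Definition 5 (The mechanism $\Gamma_2$).** Partition $\Theta$ into $d$ cells with representatives $\theta_1,\dots,\theta_d$. For agent $i$, count the reports $r^{-i}$ in each cell, apply $Q_1$, and replace negative entries by zero. Call the result $y$, and set
$$E(r^{-i})=\frac1N\Big[\sum_t y_t\,\mu(\cdot,\theta_t)+\Big(N-\sum_t y_t\Big)\mu(\cdot,\theta_1)\Big].\tag{3}$$
Agent $i$ is offered $\lambda^i=\pi(E(r^{-i}))$.

The partition and the parameters $\rho,\gamma$ do not depend on the reports. They are chosen in the proof of Proposition 4.

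### B. Properties of the Proposed Mechanism

The number of prices is controlled by the following property of the rounding.

**Proposition 1.** For every $n\in\mathbb Z^d$ there are vectors $y^0,\dots,y^c$ with $0\le n-y^j\le cd\,\mathbf 1$ such that
$$Q_c(n-e)\in\{y^0,\dots,y^c\}$$
for every $e\in\{0,1\}^d$ with at most $c$ nonzero entries.

*Proof.* List the elements of $\mathcal L$ below $n$ in the order of Definition 3, and let $y^0,\dots,y^c$ be the first $c+1$ of them. The $c+1$ vectors $y^0-j\mathbf 1$, $0\le j\le c$, are all on the list. Hence
$$\sum_t y^j_t\ge\sum_t y^0_t-cd\qquad(0\le j\le c).$$
Suppose $n_t-y^j_t\ge L$ for some $t$. Adding $L$ to that coordinate of $y^j$ would give a vector on the list with a larger sum than $y^0$, which is impossible. Thus $y^j_t\in(n_t-L,n_t]$ for all $t$ and all $j\le c$.

Each of these intervals contains exactly one integer of each residue modulo $L$. If two of the $y^j$ agreed in one coordinate, they would have the same residue and would therefore agree in all coordinates. So for each $t$, at most one $j\le c$ has $y^j_t=n_t$.

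The inequality $y^j\le n-e$ fails only if $y^j_t=n_t$ for some $t$ with $e_t=1$. It therefore fails for at most $c$ of the $c+1$ vectors. Since $Q_c(n-e)$ is the first vector on the list that lies below $n-e$, it is one of them. ∎

For example, take $c=1$, $d=3$ and $n=(8,8,9)$. Deleting an agent from the third cell gives the rounded histogram $(8,8,8)$. Deleting one from either of the other cells gives $(7,7,7)$.

We turn to market clearing. Let $\alpha\ge0$ satisfy
$$(\lambda-\lambda')\cdot\big(\mu(\lambda',\theta)-\mu(\lambda,\theta)\big)\ge\alpha|\lambda-\lambda'|^2\qquad(\lambda,\lambda'\in\Lambda,\ \theta\in\Theta).\tag{4}$$
Adding the optimality inequalities at $\lambda$ and $\lambda'$ shows that $\alpha=0$ is always admissible.

Let $\omega(\delta)$ be the largest value of $|\mu(\lambda,\theta)-\mu(\lambda',\theta)|$ over $\theta\in\Theta$ and $\lambda,\lambda'\in\Lambda$ with $|\lambda-\lambda'|\le\delta$. By compactness, $\omega(\delta)\to0$ as $\delta\to0$. We call the model *regular* if (4) holds with some $\alpha>0$ and $\omega(\delta)=O(\delta)$.

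**Proposition 2.** Under Assumptions 1 and 2, if $\alpha+\rho>0$, then (2) has a unique solution. It lies in $\Lambda$, and
$$|\pi(F)-\pi(F')|\le\|F-F'\|_\Lambda/(\alpha+\rho).$$
Replacing $\gamma$ by zero moves the solution by at most $\gamma\sqrt K/(\alpha+\rho)$.

*Proof.* For $\lambda\ge0$, comparing $\mu(\lambda,\theta)$ with $a^\circ$ gives $\lambda\cdot\mu(\lambda,\theta)\le\lambda\cdot a^\circ+H$. Consequently
$$\lambda\cdot g(\lambda)\ge\tfrac s2|\lambda|_1-H.\tag{5}$$
In particular, every solution lies in $\Lambda$.

The Hartman–Stampacchia theorem [15] states that a continuous map $g$ on a nonempty compact convex set $C\subset\mathbb R^K$ has a point $\lambda\in C$ with $g(\lambda)\cdot(\lambda'-\lambda)\ge0$ for all $\lambda'\in C$. Apply it to $C=\{\lambda\ge0:|\lambda|_1\le R+1\}$. Taking $\lambda'=0$ gives $\lambda\cdot g(\lambda)\le0$, so $\lambda\in\Lambda$ by (5). We may then take $\lambda'$ to be $\lambda$ plus any standard basis vector, which gives $g(\lambda)\ge0$. Thus $\lambda$ solves (2).

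Now let $\lambda,\lambda'$ solve two instances of (2) with the same $\rho$ and with maps $g,g'$. Complementarity and (4) give
$$0\ge(\lambda-\lambda')\cdot\big(g(\lambda)-g'(\lambda')\big)\ge(\alpha+\rho)|\lambda-\lambda'|^2-|\lambda-\lambda'|\,\|g-g'\|_\Lambda .$$
This proves uniqueness and both bounds. ∎

Next we show that accurate estimates of the mean response give feasibility and efficiency, even when agents face different prices.

**Proposition 3.** Under the hypotheses of Proposition 2, suppose that estimates $E(r^{-i})\in\mathcal F$ satisfy $\|E(r^{-i})-F_r\|_\Lambda\le\eta$ for all $r$ and $i$. Set
$$\delta=\frac{\eta}{\alpha+\rho},\qquad \gamma=\rho R+\omega(\delta),$$
and suppose $\gamma\le s/2$. Then the mechanism $\lambda^i=\pi(E(r^{-i}))$ is truthful and feasible. At every profile,
$$|\lambda^i-\pi(F_r)|\le\delta,\qquad \operatorname{Loss}(r)\le2R\gamma N.$$

*Proof.* The mechanism is posted, hence truthful. Let $\lambda=\pi(F_r)$ and $\hat a^i=\mu(\lambda,r^i)$. Proposition 2 gives $|\lambda^i-\lambda|\le\delta$, so $|a^i-\hat a^i|\le\omega(\delta)$. By (2),
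$$\frac1N\sum_i a^i\le F_r(\lambda)+\omega(\delta)\mathbf 1\le D-\gamma\mathbf 1+\rho\lambda+\omega(\delta)\mathbf 1\le D.$$

Let $(\tilde a^i)$ be any allocation within capacity. Optimality of $\hat a^i$ at $\lambda$, followed by (2), gives
$$\sum_i\big[u(\tilde a^i;r^i)-u(\hat a^i;r^i)\big]\le N\lambda\cdot(D-F_r(\lambda))=N\big(\gamma|\lambda|_1-\rho|\lambda|^2\big)\le R\gamma N.$$
Optimality of $a^i$ at $\lambda^i$ gives
$$u(\hat a^i;r^i)-u(a^i;r^i)\le\lambda^i\cdot(\hat a^i-a^i)\le R\,\omega(\delta)\le R\gamma.$$
Summing over $i$ and adding the two bounds completes the proof. ∎

In a regular model, the solution of (2) with $F=F_r$ and $\gamma=\rho=0$ is the competitive price, denoted $\lambda^*(r)$. We can now state the main result.

**Proposition 4 (Two prices suffice).** Fix any horizon $K$ and suppose that Assumptions 1 and 2 hold. For all sufficiently large $N$, the parameters of $\Gamma_2$ can be chosen so that it is an anonymous, truthful, feasible two-price mechanism with
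$$\sup_r\operatorname{Loss}(r)=o(N).$$
The distance between its two prices tends to zero uniformly in $r$.

If the model is also regular, one can achieve $\operatorname{Loss}(r)=O(N\eta)$ and $|\lambda^i-\lambda^*(r)|=O(\eta)$, where

1. $\eta=O(1/N)$ if $\Theta$ is finite;
2. $\eta=O(N^{-1/(2q+1)})$ if $\Theta\subset\mathbb R^q$ and $\mu$ is Lipschitz in $\theta$, uniformly on $\Lambda$.

*Proof.* Anonymity is immediate. Let $n$ be the histogram of $r$. The histogram of $r^{-i}$ is $n$ minus a standard basis vector. By Proposition 1 with $c=1$, the vector $y$ in (3) takes at most two values as $i$ varies. So there are at most two prices.

The same proposition gives $0\le y_t\le n_t$ and $n_t-y_t\le d$. Thus (3) lies in $\mathcal F$, and it is obtained from $\frac1N\sum_t n_t\mu(\cdot,\theta_t)$ by changing at most $d^2$ of the $N$ summands. Let $\zeta$ bound $\|\mu(\cdot,\theta)-\mu(\cdot,\theta_t)\|_\Lambda$ for every cell $t$ and every $\theta$ in it. Then Proposition 3 applies with
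$$\eta=\zeta+2Md^2/N.\tag{6}$$

Since $\mu$ is uniformly continuous on $\Lambda\times\Theta$, we can choose partitions with $d\le N^{1/3}$ and $\zeta\to0$. Then $\eta\to0$. Take $\alpha=0$ and $\rho=\sqrt\eta$, so that $\delta=\sqrt\eta\to0$ and $\gamma\to0$. This proves the general assertions.

In a regular model take $\alpha>0$ and $\rho=0$. Then $\delta$ and $\gamma$ are $O(\eta)$, and Propositions 2 and 3 give the loss and price bounds. For finite $\Theta$, singleton cells give $\zeta=0$. In the Lipschitz case, a grid of mesh $N^{-1/(2q+1)}$ has $d=O(N^{q/(2q+1)})$ cells, and both terms of (6) are $O(N^{-1/(2q+1)})$. ∎

*Remark 2.* Agents who submit equal reports receive equal prices and plans. Whenever idling is feasible, a truthful agent does at least as well as it would by staying out of the market.

## IV. The Linear Quadratic Case

For linear quadratic agents the rate can be improved, and it improves further as more prices are allowed. This case also supplies the lower bounds.

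### A. Problem Setup

Let $x_{k+1}=Ax_k+B_ka_k$ and
$$V(a;\theta)=\sum_{k=1}^K\beta_k(x_{k+1}-\xi_k)^2,$$
where $\xi$ is the target trajectory. We index the valuation so that the state reached after each action is valued. The type $\theta=(x_1,A,B,\beta,\xi)$ ranges over a compact set on which $B_k\ne0$ and $\beta_k<0$.

The dynamics can be written as $a=G(x_2,\dots,x_{K+1})^\top+a^0$, where $G$ is lower bidiagonal and invertible. Put $S=G\operatorname{diag}\big(1/(2|\beta_k|)\big)G^\top$. Then $V$ is a concave quadratic in $a$ with Hessian $-S^{-1}$ and maximizer $G\xi+a^0$. Hence
$$\mu(\lambda,\theta)=\nu-S\lambda,\qquad \nu=G\xi+a^0-Sw.\tag{7}$$
The matrix $S$ is positive definite and tridiagonal. By compactness, Assumption 1 holds and the model is regular. Assumption 2 holds with $a^\circ=D-\mathbf 1$.

The response (7) has $m=3K-1$ coefficients. If $A,B,\beta$ are common to all types, only the $K$ entries of $\nu$ vary, and we take $m=K$.

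### B. Efficiency with a Given Number of Prices

**Proposition 5.** In the linear quadratic model, let $J\ge2$ and $b=\lceil m/(J-1)\rceil$. For large $N$ there is an anonymous, truthful, feasible $J$-price mechanism such that, at every profile,
$$\operatorname{Loss}(r)=O(N^{1-1/b}),\qquad|\lambda^i-\lambda^*(r)|=O(N^{-1/b}),\qquad|\lambda^i-\lambda^j|=O(1/N).$$

*Proof.* We first convert a multiset of at most $N$ points of $[0,1]^b$ into tokens on the vertices $\{0,1\}^b$, with two properties.

- (a) Adding a point adds one token at one vertex and changes no other count.
- (b) The sum of the token positions differs from the sum of the points by $O(N^{1-1/b})$.

For $b=1$, let the number of tokens at $1$ be the integer part of the sum of the points, and put the remaining tokens at $0$. Both properties hold.

For $b\ge2$ we use alternate splitting, as in rotor-router walks [16]. Choose an integer $h$ with $2^h\le N^{1/b}<2^{h+1}$. Round each point down to the grid of mesh $2^{-h}$ and place a token there. Then, for $j=h,\dots,1$ and within each level for $l=1,\dots,b$, perform the following pass. Each site whose $l$th coordinate is an odd multiple of $2^{-j}$ moves its tokens by $2^{-j}$ along that coordinate. If it holds $T$ tokens, then $\lceil T/2\rceil$ go up and $\lfloor T/2\rfloor$ go down.

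After level $j$ the tokens lie on the grid of mesh $2^{-j+1}$, so they end on the vertices. One extra token before a pass yields exactly one extra token after it, which proves (a). A pass changes only the $l$th coordinate of the sum, by at most $2^{-j}$ per site. The total error in each coordinate is therefore at most
$$N2^{-h}+\sum_{j=1}^h2^{-j}(2^j+1)^b\le(2+2^{b+1})N^{1-1/b},$$
which proves (b).

Now rescale the $m$ coefficients of (7) affinely to a vector $\varphi(\theta)\in[0,1]^m$. Split its coordinates into $c=\min\{J-1,m\}$ blocks of size at most $b$. Apply the token construction to each block, in that block's dimension. Concatenate the vertex counts into a vector $n(r)\in\mathbb Z^d$, where $d\le c2^b$. By (a), $n(r^{-i})=n(r)-e$ for a zero-one vector $e$ with exactly $c$ ones. By Proposition 1, the vectors $Q_c(n(r^{-i}))$ take at most $c+1\le J$ values, each within $O(1)$ of $n(r)$.

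Decode such a vector by forming, in each block, the count-weighted sum of the vertices divided by $N$. Project the result onto the compact convex set $\operatorname{conv}\varphi(\Theta)$. The projected point specifies a function $E(r^{-i})\in\mathcal F$. Projection is nonexpansive, so (b) shows that these functions are within $O(N^{-1/b})$ of $F_r$. They are also within $O(1/N)$ of one another. Propositions 2 and 3 with $\rho=0$ give all the claims. ∎

### C. One Price Is Not Enough

The lower bounds use a *benchmark family* in which only the targets are private. Fix any $K$ and common parameters $x_1,A,B,\beta$. Choose $D>0$, normalized so that $D^\top S^{-1}D=1$. Since $G$ is invertible, the targets can be parametrized by $z\in[1,2]^K$ so that
$$\mu(\lambda,z)=D+S(z-\lambda).$$

Write $\|y\|^2=y^\top Sy$ and $v=S^{-1}D$, so that $\|v\|=1$. Up to a term depending only on the true type, $u(a;z)=(z+v)\cdot a-\frac12a^\top S^{-1}a$. An agent of type $z$ who reports $\hat z$ and faces $\lambda$ therefore obtains
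$$\tfrac12\|z+v-\lambda\|^2-\tfrac12\|z-\hat z\|^2.\tag{8}$$
The competitive price is the mean type $\bar z$. Completing the square shows that every feasible mechanism satisfies
$$\operatorname{Loss}=\tfrac12\sum_i\|\lambda^i-\bar z\|^2+\bar z\cdot\Big(ND-\sum_ia^i\Big)\ge\tfrac12\sum_i\|\lambda^i-\bar z\|^2.\tag{9}$$

Let $z^0=\frac32\mathbf 1$. Choose $\ell\in(0,1/10]$ so that the $\|\cdot\|$-ball of radius $\ell$ about $z^0$ lies in $[1,2]^K$. In the next result the common price may depend on all reports in an arbitrary way.

**Proposition 6.** In the benchmark family, every feasible one-price mechanism that is $\epsilon$-incentive compatible with $\epsilon\le\ell/(25N^2)$ has a profile with loss greater than $\ell^2N/200$.

*Proof.* Suppose not. By (9), $\|\lambda-\bar z\|\le\ell/10$ at every profile.

Start with all agents at $z^0$. Move them one after another, each in $N$ steps of length $h=\ell/N$. When the moving agent has type $z$ and the current price is $\lambda$, put $y=z+v-\lambda$ and move it to $z'=z+h\,y/\|y\|$. All types stay within $\ell$ of $z^0$, so
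$$\|y-v\|\le\|z-\bar z\|+\ell/10\le2.1\,\ell\le0.21.$$
Thus $\|y\|\ge1/2$, and every step direction $y/\|y\|$ is within $0.42$ of $v$.

Let $\lambda'$ be the price after a step, and put $y'=z'+v-\lambda'$. Type $z'$ could report $z$ and restore the price $\lambda$. Since $\|z'+v-\lambda\|=\|y\|+h$, incentive compatibility and (8) give
$$\|y'\|^2\ge(\|y\|+h)^2-(h^2+2\epsilon).$$
Because $\|y\|+h\ge1/2$, it follows that
$$\|y'\|\ge\|y\|+h-2(h^2+2\epsilon).\tag{10}$$

Consider the potential $\Phi(\lambda)=\|z^0+v-\lambda\|$. When an agent starts moving, $\|y\|=\Phi(\lambda)$. When it finishes, $\|y\|\le\Phi(\lambda)+\ell$. Summing (10) over its $N$ steps shows that $\Phi$ falls by at most $2N(h^2+2\epsilon)$ during its move. The total fall over all agents is therefore at most
$$2\ell^2+4N^2\epsilon\le0.2\,\ell+0.16\,\ell=0.36\,\ell.$$

On the other hand, $\Phi\ge1-0.1\,\ell$ at the start. At the end, $\bar z-z^0$ is $\ell$ times the average step direction, so $\|\bar z-z^0-\ell v\|\le0.42\,\ell$. The final potential is then at most $1-\ell+0.42\,\ell+0.1\,\ell$. The total fall is at least $0.38\,\ell$, a contradiction. ∎

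*Remark 3.* The order $N^{-2}$ is sharp in this family. Under the efficient rule $\lambda=\bar z$, maximizing (8) shows that an agent gains at most $\|z+v-\bar z\|^2/(2(N^2-1))$.

### D. Rules Based on Aggregate Demand

It is natural to price each agent by applying a common rule to the aggregate response curve of the others. In the benchmark family, this means $\lambda^i=\Psi(\bar z^{-i})$, where $\bar z^{-i}$ is the others' mean type. The function $\Psi$ is arbitrary and may depend on $N$.

**Proposition 7.** In the benchmark family, let $N\ge K+2$ and let $\alpha$ be the least eigenvalue of $S$. A feasible mechanism of this form whose loss never exceeds $\alpha N/128$ uses at least $K+1$ prices at some profile.

*Proof.* Applying (9) when all agents have type $z$ gives $|\Psi(z)-z|\le1/8$. Every level set of $\Psi$ therefore has diameter at most $1/4$.

We claim that the cube $C=[5/4,7/4]^K$ contains a point $z$ such that $\Psi$ takes at least $K+1$ values in every neighborhood of $z$. If $\Psi(C)$ is infinite, take an accumulation point of a sequence with distinct values. Otherwise, the closures of the level sets in $C$ form a finite closed cover, and no member meets two opposite faces. Lebesgue's covering theorem [17] states that any such cover has $K+1$ members with a common point. This proves the claim.

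Choose $z_0,\dots,z_K$ with distinct values of $\Psi$ and with $|z_j-z|_\infty\le1/(4(K+1)N)$. Give $K+1$ agents the types $z+(N-1)(z-z_j)$. Give one more agent the type $z-(N-1)\sum_j(z-z_j)$, and give all others the type $z$. These types lie in $[1,2]^K$ and sum to $Nz$. The first $K+1$ agents see the means $z_0,\dots,z_K$, so they receive distinct prices. ∎

*Remark 4.* The count $K+1$ is attainable by such rules. By [12, Theorem 7.20], $\mathbb R^K$ has a partition into unit cubes such that every closed sup-norm ball of radius $1/(2K)$ meets at most $K+1$ cubes. The prices obtained by applying $\pi$ to the others' mean response all lie within $O(1/N)$ of $\pi(F_r)$. Scale the partition to side $O(1/N)$ and round each price to a fixed point of $\Lambda$ in its cube. With a reserve of order $1/N$, the proof of Proposition 3 gives feasibility and loss $O(1)$. For $K\ge2$, reaching two prices therefore requires more than a common rule applied to aggregate demand.

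### E. The Required Population Size

The rate in Proposition 4 deteriorates with the number $q$ of private parameters. For price accuracy over long horizons, this is unavoidable. Consider subfamilies of the benchmark with $\Theta=[0,1]^q$ and a map $z:\Theta\to[1,2]^K$ that is $1$-Lipschitz in the sup norms. The next statement concerns prices only, and feasibility is not imposed in either part.

**Proposition 8.**

1. For every $K$ and every such map, some posted two-price mechanism has $|\lambda^i-\bar z|_\infty\le C_qN^{-1/(2q+1)}$ at all profiles, where $C_q$ depends only on $q$.
2. For $K=2^N$ there is such a map for which every posted $J$-price mechanism has $|\lambda^i-\bar z|_\infty\ge(2N)^{-1/q}/(4J)$ for some profile and some agent.

*Proof.* For the first part, define $\lambda^i$ by (3) with $z(\theta_t)$ in place of $\mu(\cdot,\theta_t)$. As in (6), a grid of mesh $\zeta$ with $d$ cells gives sup-norm error at most $\zeta+d^2/N$. Take $\zeta=N^{-1/(2q+1)}$.

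For the second part, put $h=(2N)^{-1/q}$. The grid of mesh $h$ in $\Theta$ has at least $2N$ points. Choose distinct grid points $\theta(i,0),\theta(i,1)$ for $i=1,\dots,N$. Index the periods by $\sigma\in\{0,1\}^N$, and define the $1$-Lipschitz functions
$$z_\sigma(\theta)=1+\min_i|\theta-\theta(i,\sigma_i)|_\infty\in[1,2].$$

Identify $\tau\in\{0,1\}^N$ with the profile $(\theta(i,\tau_i))_i$. Color each hypercube edge in direction $i$ by the price posted to agent $i$, which is the same at both endpoints. There are $N2^{N-1}$ edges, and each vertex meets at most $J$ colors. Hence, for some color, the number of its edges is at least $N/(2J)$ times the number of vertices they touch. Repeatedly deleting vertices of degree below $N/(2J)$ leaves a nonempty subgraph of that color with minimum degree at least $N/(2J)$.

We now use a standard farthest-vertex argument. Fix a vertex $\sigma$ of this subgraph, and let $\tau$ be a vertex of the subgraph at the greatest Hamming distance from $\sigma$. Every edge of the subgraph at $\tau$ leads closer to $\sigma$. So the two profiles differ in at least $N/(2J)$ agents.

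In period $\sigma$, the competitive price equals $1$ at profile $\sigma$ and is at least $1+h/(2J)$ at profile $\tau$. The same price vector is offered to some agent at both profiles. Its error is at least $h/(4J)$ at one of them. ∎

Thus, uniformly over horizons, accuracy $\eta$ with $J$ posted prices requires $N\ge\frac12(4J\eta)^{-q}$. With two prices, $N\ge(C_q/\eta)^{2q+1}$ is sufficient.

## V. Conclusion

Among deterministic price-response mechanisms under Assumptions 1 and 2, two is the least number of price vectors that guarantees exact truthfulness and vanishing loss per agent. This holds for every fixed horizon. In the linear quadratic benchmark, a single price cannot bring the incentive error of [1] below order $N^{-2}$ without a loss proportional to $N$. A second price vector, within $O(1/N)$ of the first, removes the incentive error altogether at a sublinear loss.

Three questions remain open. We have not shown that the exponents in Proposition 5 are optimal for a fixed horizon. The exponents in Proposition 8 differ by a factor of $2+1/q$. Finally, our lower bounds do not cover mechanisms that ration agents at the announced price.
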